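# Active Hypothesis Testing for Generalized Thurstone Models on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptively chosen pairwise comparisons are needed to decide whether preferences among $n$ agents follow a generalized Thurstone model or are $\epsilon$-far, in root mean square, from all such models. Comparisons are restricted to the edges of a given observation graph. Existing minimax tests compare every admissible pair. We show that $O(\epsilon^{-2}\log^2 n)$ comparisons suffice on every graph, and we determine how much the topology can matter. With $L=\log\min\{n,1/\epsilon\}$ and $\epsilon\le(\log n)^{-3}$, the optimal number of comparisons lies between $\Omega(L/\epsilon^2)$ and $O(L\log n/\epsilon^2)$. The complete graph and the single cycle attain the first rate, and the toroidal grid attains the second. The upper bound rests on a quantitative form of Kolmogorov's cycle criterion: every graph has a distribution on cycles that detects the squared distance from the model up to a factor $O(\log n)$, and this factor is optimal.

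## 1 Introduction

Pairwise comparisons are used to rank sports teams, consumer products and language models. The usual approach is to fit a *generalized Thurstone model* (GTM) $\mathcal T_F$, in which agent $i$ has a utility $w_i$ and beats agent $j$ with probability $F(w_i-w_j)$. A Gaussian choice function $F$ gives Thurstone's model, and a logistic one gives the Bradley-Terry-Luce (BTL) model. Before relying on fitted utilities, one would like to check the model.

Makur & Singh (2025) formulated this check as a minimax testing problem on an observation graph with edge set $\mathcal E$. In our normalization, their test uses $O(|\mathcal E|+n/\epsilon^2)$ comparisons, spread equally over the edges. They studied the role of the graph's topology and proposed active testing as a direction for future work. This leads to our question: *If the experimenter chooses the comparisons, how many are needed to validate a GTM, and how does the answer depend on the graph?*

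On a complete graph, one can inspect random triangles. A general graph may have no short cycles, or its short cycles may be nearly consistent while the model fails at larger scales. Long cycles, in turn, accumulate noise. We show that these obstacles together cost at most a factor of $\log n$, and that this factor is necessary.

### 1.1 Main Contributions

1. We prove that on every graph, the squared separation distance is at most $180\log n$ times the mean squared inconsistency of a suitable random cycle (Theorem 3.1).
2. We give an active test that uses $O(\epsilon^{-2}\log^2 n)$ comparisons, for any smooth choice function and with no condition on degrees, expansion or girth (Theorem 3.2). When the utilities are bounded, we also give a bound independent of $n$ (Proposition 3.3).
3. We prove lower bounds against all adaptive strategies (Theorem 3.4). They identify the easiest and hardest topologies up to constant factors (Corollary 3.5 and Table 1).

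**Table 1.** Total number of comparisons, where $L=\log\min\{n,1/\epsilon\}$ and $\epsilon\le(\log n)^{-3}$. The middle column assumes bounded utilities.

| Graph type | Makur & Singh (2025) | Active testing (this work) |
|---|---|---|
| Complete graph | $O(n^2+n/\epsilon^2)$ | $\Theta(L/\epsilon^2)$ |
| Single cycle | $O(n/\epsilon^2)$ | $\Theta(L/\epsilon^2)$ |
| Toroidal grid | $O(n/\epsilon^2)$ | $\Theta(L\log n/\epsilon^2)$ |
| Any connected graph | $O(\lvert\mathcal E\rvert+n/\epsilon^2)$ | $\Omega(L/\epsilon^2)$ and $O(L\log n/\epsilon^2)$ |

### 1.2 Related Literature

Minimax testing of comparison models has mostly been studied with designs fixed in advance. Seshadri & Ugander (2019) derived lower bounds from cycle decompositions, and Makur & Singh (2024; 2025) constructed tests for BTL models and GTMs. Singh & Davidov (2026) developed lack-of-fit tests for cardinal comparisons. The closest work with chosen queries is that of Georgakopoulos & Tyros (2016). They test the BTL condition on complete graphs by sampling triangles, assuming exact access to the probabilities, and ask about general and sparse graphs. We treat a noisy version of that question, with probabilities bounded away from $0$ and $1$.

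Our separation distance is the least squares residual of Mosteller (1951), whose description through gradients and circulations was developed by Jiang et al. (2011). Two lines of work are related to our cycle inequality.

- Kelner et al. (2013) control the same residual by squared sums around random cycles of a low-stretch tree, divided by the cycle length. Noisy comparisons require the stronger normalization by the *square* of the length.
- Our proof implies an $O(\log n)$ bound on the average $\ell^1$-norm of a row of the projection onto circulations. This consequence is known from the localization of electrical flows, proved with $\log^2 n$ by Schild et al. (2018) and with $\log n$ by Gurel-Gurevich et al. (2026). Using the rows themselves as test directions squares the localization factor. We avoid this loss with a different decomposition of the projection. Controlling gradients by entropy increments is an established device; see that last work and Benjamini et al. (2015).

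Our test also borrows multilevel debiasing (Blanchet & Glynn, 2015) and Levin's allocation of effort across scales (see Berman et al., 2014). Its sequential step resembles procedures for finding biased coins (Grossman & Moshkovitz, 2016; Jamieson et al., 2016).

## 2 Formal Model and Setup

### 2.1 Comparison Models

Let $\mathcal G=([n],\mathcal E)$ be a known connected observation graph. As in Makur & Singh (2025), $\mathcal E$ is a symmetric set of ordered pairs, which we call *arcs*. Put $M=|\mathcal E|$. A *pairwise comparison model* $P$ specifies, for each arc $(i,j)$, the probability $p_{ij}$ that $i$ wins an "$i$ vs. $j$" comparison. We do not require $p_{ij}+p_{ji}=1$. The model is a GTM if $p_{ij}=F(w_i-w_j)$ on $\mathcal E$ for some $w\in\mathbb R^n$, in which case we write $P=\mathsf F(w)$.

### 2.2 Assumptions on Comparison Models

**Assumption 2.1 (Dynamic Range and Smoothness).** All models satisfy $p_{ij}\in[\delta,1-\delta]$ for a fixed $\delta\in(0,\frac12)$. The choice function $F$ is a $C^3$ distribution function with $F'>0$ and $F(-x)=1-F(x)$.

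The BTL and Thurstone choice functions both qualify. Unless stated otherwise, constants $c,C>0$ depend only on $F$ and $\delta$ and may change between occurrences.

Define $\theta\in\mathbb R^{\mathcal E}$ by $\theta_e=F^{-1}(p_e)$, so that $\|\theta\|_\infty\le\theta_{\max}\triangleq F^{-1}(1-\delta)$. A *gradient* is a vector of the form $(\nabla w)_{ij}=w_i-w_j$. A *circulation* is a vector orthogonal to all gradients. Let $\Pi$ be the orthogonal projection onto circulations. Its rank is $M-n+1\ge M/2$.

### 2.3 Minimax Formulation

The *separation distance* $\Delta(P)$ is defined by
$$\Delta(P)^2\triangleq\min_{w\in\mathbb R^n}\frac1M\|\theta-\nabla w\|_2^2=\frac1M\|\Pi\theta\|_2^2 .$$
We test
$$H_0:\ \Delta(P)=0\qquad\text{against}\qquad H_1:\ \Delta(P)\ge\epsilon .$$

An *active test with budget $N$* requests at most $N$ comparisons. Each arc is chosen using earlier outcomes and private randomness, and each request returns a fresh $\mathsf{Bernoulli}(p_e)$ variable. The risk is the sum of the worst-case type I and type II error probabilities. Let $N^*(\mathcal G,\epsilon)$ be the least budget that achieves risk at most $\frac12$. Define $N_b^*\le N^*$ in the same way, with the null restricted to utilities in $\mathcal W_b=\{w:\|w\|_\infty\le b,\ w^{\mathrm T}\mathbf 1=0\}$, where $b>0$.

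The mean value theorem and the boundedness of $F$ relate $\Delta$ to Frobenius distances:
$$c\inf_{w\in\mathbb R^n}\|P-\mathsf F(w)\|_{\mathrm F}\ \le\ \sqrt M\,\Delta(P)\ \le\ C_b\inf_{w\in\mathcal W_b}\|P-\mathsf F(w)\|_{\mathrm F}.$$
Thus our upper bounds cover all models that are far in Frobenius norm from every GTM. Our lower bounds on $N_b^*$ apply to the hypotheses of Makur & Singh (2025), who use the distance on the right, divided by $n$.

Their alternative also contains exact GTMs with utilities outside $\mathcal W_b$, which we do not try to reject. The three distances are comparable whenever the least squares utilities lie in $\mathcal W_b$. On a complete graph with $b\ge\theta_{\max}$, they always do.

## 3 Main Results

### 3.1 Separation Distance and Random Cycles

A *cycle* is a simple closed path that may traverse arcs forward or backward. We identify it with its signed indicator $\sigma\in\{0,\pm1\}^{\mathcal E}$ and write $|\sigma|$ for its length. The arcs $(i,j)$ and $(j,i)$ form a cycle of length two. The *inconsistency* of $\sigma$ is the average
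$$\bar\theta(\sigma)\triangleq\langle\theta,\sigma\rangle/|\sigma| .$$
A model is a GTM exactly when all inconsistencies vanish. For BTL models, this is Kolmogorov's criterion.

To quantify the criterion, let $\kappa(\mathcal G)$ be the least $\kappa$ for which some distribution $\mu$ on cycles satisfies
$$\mathbb E_{\sigma\sim\mu}\big[\bar\theta(\sigma)^2\big]\ \ge\ \frac{\|\Pi\theta\|_2^2}{\kappa M}\qquad\text{for all }\theta\in\mathbb R^{\mathcal E}.\tag{1}$$

**Theorem 3.1 (Robust Cycle Criterion).** *Every connected graph on $n\ge2$ vertices satisfies*
$$1\le\kappa(\mathcal G)\le180\log n .$$
*Moreover, $\kappa\le18$ for complete graphs and $\kappa\le2$ for single cycles.*

The proof is in Appendix A. It builds circulations by comparing a random walk bridge of duration $2t$ with two bridges of duration $t$. Summed over dyadic $t$, these circulations reproduce $\Pi$ exactly. Their squared $\ell^1$-norms are controlled by the information the walk loses about its starting point, which totals at most $\log n$.

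### 3.2 Upper Bounds on the Number of Comparisons

An average around a cycle can be estimated without visiting the whole cycle. Lemma B.1 provides an exactly unbiased estimator $\hat\theta_e$ whose second moment and expected number of comparisons are at most a constant $V$.

Call $f\in\mathbb R^{\mathcal E}$ a *probe* if $\|f\|_1\le1$. To take a *sample* of $f$, choose arc $e$ with probability $|f_e|$ and return $\operatorname{sgn}(f_e)\hat\theta_e$, returning $0$ with the remaining probability. A sample has mean $\langle\theta,f\rangle$ and variance at most $V$.

**Test:** The inputs are a distribution on probes, a resolution $\rho>0$, an integer $J\ge0$ and a budget.

1. For each level $j=0,\dots,J$, put $x_j=2^{j-1}\rho$ and draw $8\cdot4^j$ independent probes.
2. Examine each probe of level $j$ in rounds $r=1,2,\dots$. In round $r$, average $\lceil2^{r+6}V/x_j^2\rceil$ fresh samples. Dismiss the probe if this average is less than $x_j/2$ in absolute value.
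3. Accept $H_0$ if all probes are dismissed within the budget. Otherwise reject.

Taking the probes to be normalized cycles $\sigma/|\sigma|$ gives the following result, proved in Appendix B.

**Theorem 3.2 (Upper Bound).** *For every connected graph and $0<\epsilon\le\frac12$, with $\kappa=\kappa(\mathcal G)$,*
$$N^*(\mathcal G,\epsilon)\ \le\ \frac{C\kappa}{\epsilon^2}\log\min\Big\{n,\frac\kappa\epsilon\Big\}\ \le\ \frac{C'\log^2n}{\epsilon^2}.$$

For fixed $\epsilon$, the budget is $O(\log n\log\log n)$, so almost all agents are never compared. The distribution of probes depends only on the graph.

**Proposition 3.3 (Bounded Utilities).** *For every connected graph and $0<\epsilon\le\frac12$, we have $N_b^*(\mathcal G,\epsilon)\le C_b\,\epsilon^{-4}\log(1/\epsilon)$, where $C_b$ depends only on $F,\delta,b$.*

### 3.3 Information-Theoretic Lower Bounds

**Theorem 3.4 (Lower Bounds).** *Let $L=\log\min\{n,1/\epsilon\}$. There are constants $c,\epsilon_0,n_0>0$ such that the following hold for $n\ge n_0$.*

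1. *For every connected graph, every $b>0$ and $\epsilon\le\epsilon_0$, we have $N_b^*\ge cL/\epsilon^2$.*
2. *For the $\sqrt n\times\sqrt n$ toroidal grid and $\epsilon\le(\log n)^{-3}$, we have $N^*\ge cL\log n/\epsilon^2$.*
3. *Fix $\alpha\in(0,1]$ and $b>0$. For the toroidal grid and $\epsilon\le n^{-\alpha}$, we have $N_b^*\ge c\log^2n/\epsilon^2$, where $c$ and $n_0$ may also depend on $\alpha$ and $b$.*

The proof, in Appendix C, compares mixtures in the manner of Ingster & Suslina (2003), with additional arguments to handle adaptivity. The factor $L$ arises because violations may be rare and strong or common and weak, and no strategy can share its effort among these cases. The factor $\log n$ arises from spreading a circulation over $\log n$ spatial scales, while random utilities hide it from observations concentrated in one place.

Parts 2 and 3 use only models with $p_{ij}+p_{ji}=1$. Part 1 uses the freedom to violate this identity.

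**Corollary 3.5 (Effect of Topology).** *For large $n$ and $\epsilon\le(\log n)^{-3}$, every connected graph satisfies*
$$\frac{cL}{\epsilon^2}\ \le\ N^*(\mathcal G,\epsilon)\ \le\ \frac{CL\log n}{\epsilon^2}.$$
*Complete graphs and single cycles attain the left rate, and toroidal grids attain the right rate. Toroidal grids also satisfy $\kappa\ge c\log n$, so Theorem 3.1 is sharp.*

*Proof.* In this range $\kappa/\epsilon\le180\epsilon^{-4/3}$, so the logarithm in Theorem 3.2 is $O(L)$. Now combine Theorems 3.1, 3.2 and 3.4. For the last claim, compare Theorem 3.2 with Theorem 3.4(2) at $\epsilon=1/n$. ∎

## 4 Conclusion

A GTM can be validated on any observation graph with $O(\epsilon^{-2}\log^2n)$ chosen comparisons. For $\epsilon\le(\log n)^{-3}$, the ratio between the costs of the hardest and easiest topologies is $\Theta(\log n)$. We have not determined the sharp worst-case rate for larger $\epsilon$, or for bounded utilities when $\epsilon$ is not polynomially small in $n$. It also remains open whether $\kappa(\mathcal G)$ determines the rate of each individual graph.

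## A Proof of Theorem 3.1

### A.1 Additional Notation and Preliminaries

Define a Markov chain $X_0,e_1,X_1,e_2,\dots$ as follows. The vertex $X_0$ is drawn proportionally to degree. The arc $e_s$ is uniform among the arcs entering or leaving $X_{s-1}$, and $X_s$ is a uniform endpoint of $e_s$.

The sequence $(X_0,e_1,\dots,e_t,X_t)$ has the same law as its reversal. Each $e_s$ is uniform on $\mathcal E$. Given $e_s$, the vertices $X_{s-1}$ and $X_s$ are independent uniform endpoints.

Let $a_s^-$ be $\frac12$ if $X_{s-1}$ is the head of $e_s$ and $-\frac12$ otherwise. Define $a_s^+$ in the same way using $X_s$. Put
$$y_s=(a_s^+-a_s^-)\mathbf 1_{e_s},\qquad Y_t=\sum_{s=1}^ty_s,\qquad\Phi_t(x,x')=\mathbb E[Y_t\mid X_0=x,X_t=x'].$$
Since $\langle\nabla w,y_s\rangle=w_{X_{s-1}}-w_{X_s}$, we have $\langle\nabla w,\Phi_t(x,x')\rangle=w_x-w_{x'}$. Hence, with $\mathcal D=\{1,2,4,\dots\}$, the random vectors
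$$f_0=y_1-\Phi_1(X_0,X_1),\qquad f_t=\Phi_t(X_0,X_t)+\Phi_t(X_t,X_{2t})-\Phi_{2t}(X_0,X_{2t})\quad(t\in\mathcal D)$$
are circulations. Assign them weights $\omega_0=1$ and $\omega_t=1/(2t)$.

Suppose $\theta$ is a circulation. Given the past up to $X_{s-1}=x$, the mean of $\langle\theta,y_s\rangle$ is proportional to $\langle\theta,\nabla\mathbf 1_x\rangle=0$. Therefore
$$\langle\theta,Y_t\rangle\text{ is a martingale, and }\ \mathbb E\langle\theta,y_s\rangle^2=\|\theta\|_2^2/(2M).\tag{2}$$

### A.2 Intermediate Lemmata

**Lemma A.1 (Length of Bridge Flows).** *Let $\beta(t)=\mathbb E\|\Phi_t(X_0,X_t)\|_1^2$. Then $\sum_{t\in\mathcal D}\beta(t)/t\le14\log n$.*

*Proof.* Let $\iota_s=I(X_0;X_{s-1})-I(X_0;X_s)$, where $I$ is mutual information. Then $\iota_s\ge0$ and $\sum_s\iota_s\le\log n$.

Put $m_s=\mathbb E[a_s^-\mid X_0,e_s]$. Given $e_s$ alone, $a_s^-$ is uniform. Pinsker's inequality, the Markov property and data processing give
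$$2\,\mathbb E m_s^2\le I(X_0;X_{s-1}\mid e_s)=I(X_0;X_{s-1})-I(X_0;e_s)\le\iota_s .$$
For $s\le t$, the Markov property also gives $\mathbb E[a_s^-\mid X_0,e_s,X_t]=m_s$. Thus
$$\big\|\mathbb E[a_s^-\mathbf 1_{e_s}\mid X_0,X_t]\big\|_1\le\mathbb E\big[|m_s|\,\big|\,X_0,X_t\big],$$
and the right side has second moment at most $\iota_s/2$. By reversal, the corresponding term with $a_s^+$ has second moment at most $\iota_{t+1-s}/2$. The Minkowski and Cauchy-Schwarz inequalities now yield
$$\beta(t)\le2\Big(\sum_{s\le t}\sqrt{\iota_s}\Big)^2\le4\sqrt t\sum_{s\le t}\sqrt s\,\iota_s .$$
Consequently,
$$\sum_{t\in\mathcal D}\frac{\beta(t)}t\le4\sum_s\iota_s\sqrt s\sum_{t\in\mathcal D,\,t\ge s}t^{-1/2}\le\frac{4\log n}{1-2^{-1/2}}\le14\log n.\qquad∎$$

**Lemma A.2 (Decomposition of the Projection).** *For every $\theta\in\mathbb R^{\mathcal E}$,*
$$\sum_{t\in\{0\}\cup\mathcal D}\omega_t\,\mathbb E\langle\theta,f_t\rangle^2=\frac{\|\Pi\theta\|_2^2}{2M},\qquad\text{and}\qquad\sum_{t\in\{0\}\cup\mathcal D}\omega_t\,\mathbb E\|f_t\|_1^2\le90\log n .$$

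*Proof.* Each $f_t$ is a circulation, so we may assume $\theta=\Pi\theta$. Put
$$U=\langle\theta,\Phi_t(X_0,X_t)\rangle,\qquad U'=\langle\theta,\Phi_t(X_t,X_{2t})\rangle,\qquad q(t)=\mathbb EU^2 .$$
By (2), $\mathbb E[U'\mid X_0,X_t]=0$, so $\mathbb E(U+U')^2=2q(t)$. By the Markov property,
$$U+U'=\mathbb E[\langle\theta,Y_{2t}\rangle\mid X_0,X_t,X_{2t}].$$
Its conditional mean given $(X_0,X_{2t})$ is therefore $\langle\theta,\Phi_{2t}(X_0,X_{2t})\rangle$. Since conditional expectation is an orthogonal projection,
$$\omega_t\,\mathbb E\langle\theta,f_t\rangle^2=\frac{q(t)}t-\frac{q(2t)}{2t}\quad(t\in\mathcal D),\qquad\mathbb E\langle\theta,f_0\rangle^2=\frac{\|\theta\|_2^2}{2M}-q(1).$$
The sum telescopes, and $q(t)/t\le\|\theta\|_\infty^2\beta(t)/t\to0$ along $\mathcal D$ by Lemma A.1. This proves the identity.

For the inequality, $\|f_0\|_1\le2$ and $\mathbb E\|f_t\|_1^2\le6\beta(t)+3\beta(2t)$. The total is at most $4+84\log n\le90\log n$. ∎

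### A.3 Completing the Proof

**General graphs.** By flow decomposition, any nonzero circulation can be written as $f=\sum_\sigma\lambda_\sigma\sigma$ with $\lambda_\sigma\ge0$ and $\sum_\sigma\lambda_\sigma|\sigma|=\|f\|_1$. Jensen's inequality gives
$$\langle\theta,f\rangle^2\le\|f\|_1^2\sum_\sigma\frac{\lambda_\sigma|\sigma|}{\|f\|_1}\,\bar\theta(\sigma)^2 .$$
Apply this to every realization of every $f_t$ in Lemma A.2. We obtain a measure on cycles that does not depend on $\theta$ and has mass at most $90\log n$. The integral of $\bar\theta(\sigma)^2$ against it is at least $\|\Pi\theta\|_2^2/(2M)$. Normalizing gives $\kappa\le180\log n$.

Summing (1) over the standard basis gives $\frac12\ge\mathbb E|\sigma|^{-1}\ge(M-n+1)/(\kappa M)$. Hence $\kappa\ge1$.

**Special graphs.** Write $\theta^\pm_{ij}=(\theta_{ij}\pm\theta_{ji})/2$, so that $\|\Pi\theta\|_2^2=\|\theta^+\|_2^2+\|\Pi\theta^-\|_2^2$. A uniform cycle of length two satisfies $\mathbb E\bar\theta(\sigma)^2=\|\theta^+\|_2^2/M$. We use such a cycle with probability $\frac12$, which suffices when $n=2$.

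Otherwise we use a uniform triangle in the complete graph, or the full tour in the single cycle. Each step $i\to j$ uses $(i,j)$ forward or $(j,i)$ backward with equal probability. Averaging over these choices gives the mean of $\theta^-$ around the tour.

On the single cycle, the square of this mean equals $\|\Pi\theta^-\|_2^2/M$. Jensen's inequality then gives $\kappa\le2$.

On the complete graph, fix $k$ and take $w_k=0$ and $w_i=\theta^-_{ik}$. The residual $\theta^--\nabla w$ vanishes on arcs at $k$ and equals $\theta^-_{ij}+\theta^-_{jk}+\theta^-_{ki}$ on the others. Averaging over $k$ gives $\|\Pi\theta^-\|_2^2/M\le9\,\mathbb E\bar\theta(\sigma)^2$ for the random triangle. Hence $\kappa\le18$. ∎

## B Proofs of Theorem 3.2 and Proposition 3.3

### B.1 Intermediate Lemmata

The first lemma is the construction of Blanchet & Glynn (2015).

**Lemma B.1 (Unbiased Estimation).** *There are a constant $V$ and an estimator $\hat\theta_e$, using at most $V$ comparisons on $e$ in expectation, such that $\mathbb E\hat\theta_e=\theta_e$ and $\mathbb E\hat\theta_e^2\le V$.*

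*Proof.* Let $G\in C^2[0,1]$ agree with $F^{-1}$ on $[\delta,1-\delta]$. Draw $l\ge1$ with probability $\pi_l\propto2^{-3l/2}$ and make $2^l$ comparisons. Let $Z_1$ be the first outcome, and let $\hat p',\hat p''$ be the means of the two halves. Set
$$D_l=G\Big(\frac{\hat p'+\hat p''}2\Big)-\frac{G(\hat p')+G(\hat p'')}2,\qquad\hat\theta_e=G(Z_1)+\frac{D_l}{\pi_l}.$$
Taylor's theorem gives $|D_l|\le C(\hat p'-\hat p'')^2$, so $\mathbb ED_l^2\le C4^{-l}$. Both $\sum_l4^{-l}/\pi_l$ and $\sum_l2^l\pi_l$ converge, which bounds the second moment and the cost. Finally, $\sum_l\mathbb ED_l$ telescopes to $G(p_e)-\mathbb EG(Z_1)$. ∎

**Lemma B.2 (Analysis of the Test).** *Let $Z=\langle\theta,f\rangle$ for a random probe $f$. With budget $C((J+1)\rho^{-2}+4^J)$, the test has the following properties.*

1. *If $|Z|\le\rho/8$ almost surely, it accepts with probability at least $\frac78$.*
2. *If $\mathbb E\min\{Z^2,4^J\rho^2\}\ge\rho^2$, it rejects with probability at least $\frac78$.*

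*Proof.* Consider the test without a budget. By Chebyshev's inequality, the average in round $r$ at level $j$ differs from $Z$ by at least $x_j/4$ with probability at most $2^{-r-2}$.

In case 1, $|Z|\le x_j/4$, so a probe reaches round $r$ with probability at most $8^{1-r}$. Its expected cost is therefore at most $C(x_j^{-2}+1)$. The total expected cost is at most $C((J+1)\rho^{-2}+4^J)$, and Markov's inequality proves the claim.

In case 2, we use the pointwise bound
$$\min\{Z^2,4^J\rho^2\}\le\frac{\rho^2}4+\rho^2\sum_{j=0}^J4^j\,\mathbb 1\{|Z|\ge x_j\}.$$
It implies $\sum_j4^j\,\mathbb P(|Z|\ge x_j)\ge\frac34$. A level-$j$ probe with $|Z|\ge x_j$ is never dismissed with probability at least $1-\sum_r2^{-r-2}=\frac34$. By independence, all probes are eventually dismissed with probability at most $\exp(-8\cdot\frac34\cdot\frac34)<\frac18$. ∎

### B.2 Proof of Theorem 3.2

Condition (1) depends on $\mu$ only through the matrix $\mathbb E[\sigma\sigma^{\mathrm T}/|\sigma|^2]$. By Carathéodory's theorem, we may assume that $\mu$ has at most $M^2+1\le n^4$ atoms. Mix $\mu$ equally with the uniform distribution on its support. Every atom now has mass at least $1/(2n^4)$, and (1) holds with $2\kappa$.

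Use the probes $\sigma/|\sigma|$ and put $\rho^2=\epsilon^2/(2\kappa)$. Let $J\ge0$ be the least integer with $2^J\ge\min\{\theta_{\max}/\rho,\,2n^2\}$.

Under $H_0$ we have $Z=0$. Under $H_1$ we have $\mathbb EZ^2\ge\rho^2$. If $|Z|\le2^J\rho$ on all atoms, case 2 of Lemma B.2 applies. Otherwise $2^J\rho<\theta_{\max}$, so $2^J\ge2n^2$. A single atom then contributes at least $4^J\rho^2/(2n^4)\ge\rho^2$ to the truncated mean, and case 2 again applies.

Since $4^J\le C\rho^{-2}$ and $J+1\le C\log\min\{n,\kappa/\epsilon\}$, the budget is as claimed. ∎

### B.3 Proof of Proposition 3.3

Use the probe $Y_t/t$ from Appendix A.1, with $t=\lceil512b^2/\epsilon^2\rceil$ and $\rho^2=\epsilon^2/(2t)$. Under the null, $|Z|=|w_{X_0}-w_{X_t}|/t\le2b/t\le\rho/8$.

Under $H_1$, write $\theta=\Pi\theta+\nabla w$ and $U=\langle\Pi\theta,Y_t\rangle$. Then $tZ=U+w_{X_0}-w_{X_t}$. By (2) and reversal, $\mathbb E[U\mid X_0]=\mathbb E[U\mid X_t]=0$. Hence
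$$\mathbb EZ^2\ge\mathbb EU^2/t^2=\Delta(P)^2/(2t)\ge\rho^2 .$$
Apply Lemma B.2 with the least $J\ge0$ such that $2^J\rho\ge\theta_{\max}$. ∎

## C Proof of Theorem 3.4

### C.1 Intermediate Lemmata

A *Gaussian query* to arc $e$ returns a fresh $\mathcal N(\theta_e,1)$ variable. We first simulate comparisons by Gaussian queries, in the spirit of Bernoulli factories (Nacu & Peres, 2005).

**Lemma C.1 (Exact Simulation).** *There are a constant $a\in(0,\theta_{\max}]$ and a procedure that outputs a bit after at most $2/a^2$ Gaussian queries to $e$ in expectation, whatever the value of $\theta_e$. If $|\theta_e|\le a$, the bit is $\mathsf{Bernoulli}(F(\theta_e))$.*

*Proof.* Fix a smooth even function $\chi$ that is supported in $(-\pi,\pi)$ and equals $1$ on $[-1,1]$. For $a\le1$, the odd function $(F(ax)-\frac12)\chi(x)$ has third derivative bounded by $Ca$. By Parseval and Cauchy-Schwarz, its sine coefficients satisfy $\sum_kk^2|b_k|\le Ca$. Choose $a$ so that this sum is at most $\frac14$.

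Select $k\ge1$ with probability $4|b_k|$, and output a fair bit with the remaining probability. Given $k$, let $\bar y$ be the mean of $n_k=\lceil k^2/a^2\rceil$ queries. Then
$$\mathbb E\sin(k\bar y/a)=\lambda_k\sin(k\theta_e/a),\qquad\lambda_k=e^{-k^2/(2a^2n_k)}>\tfrac12 .$$
Output $1$ with probability $\frac12+\operatorname{sgn}(b_k)\sin(k\bar y/a)/(4\lambda_k)$. The overall probability of a $1$ is $\frac12+\sum_kb_k\sin(k\theta_e/a)$, which equals $F(\theta_e)$ when $|\theta_e|\le a$. The expected cost is $\sum_k4|b_k|n_k\le2/a^2$. ∎

**Lemma C.2 (Score Moments).** *Let $S$ and $K$ be random variables, with $K\ge0$ bounded, such that $\mathbb Ee^{\lambda S-\lambda^2K/2}=1$ for all real $\lambda$. Then $\mathbb ES^2=\mathbb EK$ and $\mathbb ES^4\le36\,\mathbb EK^2$.*

*Proof.* All exponential moments of $S$ are finite, so we may expand in $\lambda$. The second and fourth coefficients give $\mathbb E[S^2-K]=0$ and $\mathbb E[S^4-6S^2K+3K^2]=0$. Hence $\mathbb ES^4\le6(\mathbb ES^4\,\mathbb EK^2)^{1/2}$. ∎

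Our priors have a common structure. We choose disjoint *blocks* of arcs and set $\theta=0$ outside them. Each block has a family of priors $(\nu_\gamma)_{\gamma\ge0}$. Given $\gamma_0>0$ and $J\ge1$, put $\gamma_j=2^j\gamma_0$.

- Under the *null prior*, the blocks are independent with law $\nu_0$.
- Under the *$j$th alternative prior*, $1\le j\le J$, each block is independently *marked* with probability $2^{-j}$. Given the marks, the blocks are independent, with law $\nu_{\gamma_j}$ if marked and $\nu_0$ otherwise.

We require the following condition, for some $A\ge1$ and an absolute constant $C_0$. For every randomized adaptive strategy that makes a bounded random number $\tau$ of Gaussian queries to one block, the transcript laws under $\nu_0$ and $\nu_\gamma$ satisfy
$$D_{\mathsf{KL}}(\mathbb P_{\nu_0}\|\mathbb P_{\nu_\gamma})\le C_0\gamma^2\,\mathbb E_{\nu_0}[\tau^2+A\tau].\tag{3}$$

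**Lemma C.3 (Cost of Unknown Sparsity).** *Assume (3) and $A\gamma_J\le1$. Suppose that under each prior, with probability at least $0.95$, we have $\|\theta\|_\infty\le a$ and the model belongs to the corresponding hypothesis. Then every active test with risk at most $\frac12$ has budget $N\ge cJ/\gamma_0$.*

*Proof.* Simulate the test by Lemma C.1, and abort if it needs more than $N'=200N/a^2$ Gaussian queries. This happens with probability at most $0.01$. Let $\mathbb P_0$ and $\mathbb P_j$ be the transcript laws under the null and $j$th alternative priors. The two average error probabilities sum to at most $0.5+0.1+0.02$. Thus $\mathsf{TV}(\mathbb P_0,\mathbb P_j)\ge\frac13$ for every $j$.

Let $\tau_B$ be the number of queries to block $B$, and define
$$u_{j,B}=\mathbb E_0\big[\min\{1,\gamma_j\tau_B\}^2+A\gamma_j^2\tau_B\big],\qquad u_j=2^{-j}\sum_Bu_{j,B}.$$
Fix $j$ and a set $\mathcal S$ of marked blocks, and let $\mathbb P_{j,\mathcal S}$ be the resulting law. Halt the strategy just before a block in $\mathcal S$ would receive more than $1/\gamma_j$ queries. Under $\mathbb P_0$, halting has probability at most $\sum_{B\in\mathcal S}u_{j,B}$.

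Both priors are now products over blocks. The conditional law of an answer therefore depends only on the history of its own block. By the chain rule, the divergence between the halted transcripts is a sum of one term for each $B\in\mathcal S$. That term is the divergence of the single-block strategy that simulates all other blocks from $\nu_0$. This strategy makes at most $\min\{\tau_B,1/\gamma_j\}$ queries, so (3) bounds the term by $C_0u_{j,B}$.

For any event, the difference between its probabilities under $\mathbb P_0$ and $\mathbb P_{j,\mathcal S}$, in that order, is at most $\mathbb P_0(\text{halt})$ plus the total variation distance between the halted transcripts. Apply Pinsker's inequality and average over $\mathcal S$ to get
$$\tfrac13\le\mathsf{TV}(\mathbb P_0,\mathbb P_j)\le u_j+\sqrt{C_0u_j/2}.$$
Thus $u_j\ge c$ for every $j$. On the other hand, for each $\tau>0$,
$$\sum_{j=1}^J2^{-j}\big(\min\{1,\gamma_j\tau\}^2+A\gamma_j^2\tau\big)=\gamma_0\tau\sum_{j=1}^J\Big(\min\Big\{\gamma_j\tau,\frac1{\gamma_j\tau}\Big\}+A\gamma_j\Big)\le6\gamma_0\tau .$$
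Hence $cJ\le\sum_ju_j\le6\gamma_0N'$. ∎

In all three parts below, we take $J=\lfloor\frac14\log_2\min\{n,1/\epsilon\}\rfloor$. Then $J\ge cL$ and $2^J\le\min\{n,1/\epsilon\}^{1/4}$.

### C.2 Proof of Part 1

Let each arc be a block, and let $\nu_\gamma$ be uniform on $\{\pm\sqrt\gamma\}$. If $S$ is the sum of the $\tau$ answers, the likelihood ratio is $e^{-\gamma\tau/2}\cosh(\sqrt\gamma S)$. We use $\log\cosh x\ge x^2/2-x^4/12$ and Lemma C.2 with $K=\tau$. The divergence is at most $\gamma^2\mathbb ES^4/12\le3\gamma^2\mathbb E\tau^2$, so (3) holds with $A=1$.

Take $\gamma_0=4\epsilon^2$. Then $\gamma_J\le4\epsilon^{7/4}\le\min\{a^2,1\}$ for small $\epsilon$. The null prior is the point $\theta=0$, whose utilities lie in every $\mathcal W_b$.

Under the $j$th alternative, the coordinates of $\theta$ are independent and symmetric, with second moment $\gamma_0$ and fourth moment $2^j\gamma_0^2$. With $R=M-n+1$, we have $\mathbb E\|\Pi\theta\|_2^2=\gamma_0R$ and
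$$\operatorname{var}\big(\|\Pi\theta\|_2^2\big)\le2^j\gamma_0^2\sum_e\Pi_{ee}^2+2\gamma_0^2\sum_{e\ne e'}\Pi_{ee'}^2\le2^j\gamma_0^2R .$$
Since $R\ge M/2\ge n-1$, Chebyshev's inequality gives $\Delta^2\ge\gamma_0R/(2M)\ge\epsilon^2$ with probability at least $1-4n^{1/4}/(n-1)$. Lemma C.3 completes the proof. ∎

### C.3 Multiscale Priors on the Toroidal Grid

We use only vectors with $\theta_{ji}=-\theta_{ij}$. We record them as fields
$$\theta(z)=(\theta_{z+\mathbf e_1,z},\ \theta_{z+\mathbf e_2,z})\in\mathbb R^2,$$
where $\mathbf e_1,\mathbf e_2$ are the coordinate directions. Up to sign, a query observes one coordinate of $\theta(z)$ at one site $z$.

Place $\lfloor\sqrt n/2^h\rfloor^2$ disjoint squares of side $2^h\le n^{1/4}$ in the grid. These are the blocks. There are at least $\sqrt n/4$ of them, and they cover at least $n/4$ sites. Subdivide each block into dyadic squares, down to single sites.

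Fix a smooth nonzero function $\psi$ supported in $[\frac38,\frac58]^2$. Fix smooth functions $\phi_1,\phi_2$ supported in $[\frac18,\frac78]^2$, with $\phi_k(x)=x_k$ on $[\frac14,\frac34]^2$. For a dyadic square $Q$ with corner $o$ and side $\ell$, put $\psi_Q(z)=\ell\psi((z-o)/\ell)$, and define $\phi_{Q,k}$ in the same way. Let
$$f_Q(z)=\big(\psi_Q(z)-\psi_Q(z-\mathbf e_2),\ \psi_Q(z-\mathbf e_1)-\psi_Q(z)\big),\qquad g_{Q,k}=\nabla\phi_{Q,k}.$$
There is an absolute constant $\ell_0\ge16$ such that the following hold for $\ell\ge\ell_0$.

- **(i)** The field $f_Q$ is a circulation, because difference operators commute. By convergence of Riemann sums, $\sum_z|f_Q(z)|^2\ge c\ell^2$.
- **(ii)** The fields $f_Q$ and $g_{Q,k}$ vanish outside $Q$. On $Q$, they are bounded by $C$ and are $(C/\ell)$-Lipschitz.
- **(iii)** We have $g_{Q,k}(z)=\mathbf e_k$ whenever $f_Q(z)\ne0$.

Let $d$ be the number of dyadic side lengths in $[\ell_0,2^h]$. Fix $v\in(0,1]$, and let $\nu_\gamma$ be the law of
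$$\theta=\sum_Q\xi_Qf_Q+\sum_{Q,k}\eta_{Q,k}g_{Q,k},\qquad\xi_Q\sim\mathcal N(0,\gamma),\quad\eta_{Q,k}\sim\mathcal N(0,v).$$
The coefficients are independent, and $Q$ ranges over the squares of the block with side at least $\ell_0$. Under $\nu_0$, the field is a gradient.

**Lemma C.4 (Information in One Block).** *These priors satisfy (3) with $A=d/v^2$.*

*Proof.* **Step 1: Likelihood ratio.** Consider a transcript with answers $y\in\mathbb R^\tau$. Let $\mathsf C$ and $\mathsf G$ be the matrices whose columns list the values of $f_Q$ and $g_{Q,k}$, respectively, at the queried coordinates. Put
$$\Sigma=I+v\mathsf G\mathsf G^{\mathrm T},\qquad S=\mathsf C^{\mathrm T}\Sigma^{-1}y,\qquad K=\mathsf C^{\mathrm T}\Sigma^{-1}\mathsf C .$$
The probabilities of the strategy's own choices cancel in likelihood ratios. After integrating out $\eta$, the likelihood ratio of a fixed $\xi$ against $\xi=0$ is therefore $\exp(\xi^{\mathrm T}S-\frac12\xi^{\mathrm T}K\xi)$.

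All expectations below are under $\nu_0$. The ratio has mean one, so Lemma C.2 gives
$$\mathbb ES_Q^2=\mathbb EK_{QQ},\qquad\mathbb ES_Q^4\le36\,\mathbb EK_{QQ}^2 .\tag{4}$$
Now integrate out $\xi$. Using $\log\det(I+\gamma K)\le\gamma\operatorname{tr}K$, the bound $(I+\gamma K)^{-1}\succeq I-\gamma K$, and (4), we obtain
$$D_{\mathsf{KL}}(\mathbb P_{\nu_0}\|\mathbb P_{\nu_\gamma})=\tfrac12\,\mathbb E\big[\log\det(I+\gamma K)-\gamma S^{\mathrm T}(I+\gamma K)^{-1}S\big]\le\tfrac{\gamma^2}2\,\mathbb E[S^{\mathrm T}KS].\tag{5}$$

**Step 2: A bound for every design.** Put $\Gamma=\tau+\sqrt{d\tau}/v$. We claim that for every transcript and every vector $\xi$,
$$\xi^{\mathrm T}K\xi\le C\,\Gamma\,\|\xi\|_4^2 .\tag{6}$$
We prove this by choosing $\eta$ in the identity
$$\xi^{\mathrm T}K\xi=\min_\eta\big\{\|\mathsf C\xi-\mathsf G\eta\|_2^2+\|\eta\|_2^2/v\big\}.$$

Let $N_Q$ be the number of queries in a dyadic square $Q$. For each square of side at least two, choose a child $H(Q)$ with the most queries, and call the other three children *light*. Let $z_Q$ be the site reached by iterating $H$ from $Q$.

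Set $\eta_{Q,k}=\xi_Qf_Q(z_Q)_k$ if $N_Q>0$, and $\eta_{Q,k}=0$ otherwise. At most $d\tau$ squares of side at least $\ell_0$ contain a query. Hence
$$\|\eta\|_2^2\le C\sqrt{d\tau}\,\|\xi\|_4^2 .\tag{7}$$
At the queried sites, the residual field is $\sum_Q\xi_Qr_Q$, where $r_Q=f_Q-\sum_kf_Q(z_Q)_k\,g_{Q,k}$. By (ii) and (iii), $r_Q$ is supported in $Q$, is $(C/\ell)$-Lipschitz there, and vanishes at $z_Q$.

Let $z\in Q\setminus\{z_Q\}$. The smallest dyadic square containing both $z$ and $z_Q$ is $H^i(Q)$ for some $i\ge0$. Then $z$ lies in a light child of $H^i(Q)$, and $|r_Q(z)|\le C2^{-i}$. Define
$$\zeta_{Q'}=\sum_{i\ge0}\ \sum_{Q:\,H^i(Q)=Q'}2^{-i}|\xi_Q| .$$
Since $H$ is injective, $\|\zeta\|_4\le2\|\xi\|_4$. Writing $Q^\uparrow$ for the parent of $Q$, we have
$$\Big|\sum_Q\xi_Qr_Q(z)\Big|\le C\sum_{Q\text{ light},\ Q\ni z}\zeta_{Q^\uparrow}.$$

Sort the light squares that contain queries into the classes
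$$\mathcal Q_i=\{Q\text{ light}:2^{-i-1}\tau<N_Q\le2^{-i}\tau\},\qquad i\ge0.$$
A light square has at most half of its parent's queries, so the squares within a class are disjoint. In particular, $\sum_{Q\in\mathcal Q_i}N_Q^2\le2^{-i}\tau^2$. The Minkowski and Cauchy-Schwarz inequalities give
$$\|\mathsf C\xi-\mathsf G\eta\|_2\le C\sum_{i\ge0}\Big(\sum_{Q\in\mathcal Q_i}N_Q\zeta_{Q^\uparrow}^2\Big)^{1/2}\le C\sum_{i\ge0}\big(2^{-i/2}\tau\cdot\sqrt3\,\|\zeta\|_4^2\big)^{1/2}\le C\sqrt\tau\,\|\xi\|_4 .$$
Together with (7), this proves (6).

**Step 3: Conclusion.** Apply (6) with $\xi_Q=\pm\sqrt{K_{QQ}}$ and average over independent signs. This gives $\sum_QK_{QQ}^2\le C\Gamma^2$. By (4), it follows that $\mathbb E\|S\|_4^4\le C\,\mathbb E\Gamma^2$. Applying (6) with $\xi=S$ now yields
$$\mathbb E[S^{\mathrm T}KS]\le C\big(\mathbb E\Gamma^2\big)^{1/2}\big(\mathbb E\|S\|_4^4\big)^{1/2}\le C\,\mathbb E\big[\tau^2+d\tau/v^2\big].$$
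Substituting in (5) proves the lemma. ∎

### C.4 Proofs of Parts 2 and 3

**Bounding separation.** Take $\gamma_0=C_1\epsilon^2/d$ for a large absolute constant $C_1$. By (i),
$$\Delta^2=\frac1{2n}\sum_z\Big|\sum_Q\xi_Qf_Q(z)\Big|^2 .$$
Under the $j$th alternative, a marked block contributes to this sum a nonnegative Gaussian quadratic form. Its mean is some $m\ge c\gamma_jd\,4^h$, and its second moment is at most $3m^2$. Unmarked blocks contribute zero.

With $n_{\mathrm{bl}}$ blocks, the sum has mean $2^{-j}n_{\mathrm{bl}}m\ge c\gamma_0dn$ and variance at most $3\cdot2^{-j}n_{\mathrm{bl}}m^2$. It falls below half of its mean with probability at most $12\cdot2^j/n_{\mathrm{bl}}\le48n^{-1/4}$. For large $C_1$ and $n$, we therefore have $\Delta\ge\epsilon$ with probability at least $0.99$.

**Bounding the range.** We have
$$A\gamma_J\le C_1\epsilon^{7/4}/v^2.\tag{8}$$
Suppose the right side is at most $1$. Then $\gamma_J\le v$. Given the marks, each coordinate of $\theta$ is a centered Gaussian with variance at most $Cdv$. If $dv\log n$ is below a small constant, a union bound gives $\|\theta\|_\infty\le a$ with probability at least $0.99$ under every prior.

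**Part 2.** Let $2^h$ be the largest power of two not exceeding $n^{1/4}$, so that $d=\Theta(\log n)$. Take $v=c_1/\log^2n$, with $c_1$ small enough for the range bound. For $\epsilon\le(\log n)^{-3}$, the right side of (8) is $O((\log n)^{-5/4})$, which is at most $1$ for large $n$. Lemmata C.3 and C.4 give
$$N^*\ge\frac{cJ}{\gamma_0}\ge\frac{c'L\log n}{\epsilon^2}.$$

**Part 3.** Let $2^h$ be the largest power of two not exceeding $n^{\alpha/10}$, and take $v=n^{-2\alpha/5}$. For $\epsilon\le n^{-\alpha}$, both $dv\log n$ and the right side of (8) tend to zero.

Under the null prior, the utilities are $w=\sum_{Q,k}\eta_{Q,k}\phi_{Q,k}$. Each has variance at most $Cv4^h\le Cn^{-\alpha/5}$. For large $n$, we thus have $\|w\|_\infty\le b/2$ with probability at least $0.99$, and centering then places $w$ in $\mathcal W_b$. Since $d$ and $J$ are both at least $c\alpha\log n$, Lemmata C.3 and C.4 give $N_b^*\ge c\alpha^2\log^2n/\epsilon^2$. ∎
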